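\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\done}{\ \ \ $\diamondsuit$\medskip}

\title{\bf Sharp two-sided inequalities for the loss probability
of the $GI/GI/1/n$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We obtain two-sided inequalities for the loss probability of the
$GI/GI/1/n$ queue. They hold for every $n$, at every load, and for
arbitrary interarrival and service time distributions with positive
finite means. Both sides are expressed through the level crossings in
one busy period of the queue with infinite waiting room, and both are
attained in the limit by suitable sequences of queues. It follows that
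making the two distributions smaller in the convex order, and adding
one waiting place, multiplies the loss probability by at most the
reciprocal of the original server utilization. This factor is best
possible. For NBU interarrival times and load below one, we also prove
that a standard infinite-buffer approximation gives the required buffer
size to within one place.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:1}
Our purpose is to bound the loss probability of the $GI/GI/1/n$ queue
from both sides, with no assumption on the shape of the interarrival
and service time distributions.

Abramov \cite{A1}, \cite{A2} approached this problem by counting up-
and down-crossings. In \cite{A2} the number $L_n$ of losses in a busy
period is bounded stochastically, from one side, by a generation of a
Galton-Watson process, provided that one distribution is NBU and the
other is NWU. Two-sided bounds are given there for exponential service
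times, interarrival times with monotone hazard rate, and load at most
one. Their two sides involve different processes, whose means in
general decay at different geometric rates. One of these processes is
the sequence of crossing numbers of the queue with infinite waiting
room. We show that this sequence alone, if it is started with an
equilibrium service time, controls the loss probability of every
$GI/GI/1/n$ queue from both sides. Our inequalities concern the loss
probability, rather than the whole distribution of $L_n$.

Other inequalities for losses can be found in \cite{M1}, \cite{PRX} and
\cite{W2}, under Poisson or ageing assumptions, and in \cite{CPR} for
Markovian input. For a queue whose \emph{workload} is bounded, Bekker
and Zwart \cite{BZ} identified the loss probability with the tail of a
cycle maximum.

We use the following notation. Interarrival and service times have
distributions $A$ and $B$ on $[0,\infty)$, with positive finite means
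$1/\lambda$ and $1/\mu$, and $\rho=\lambda/\mu$. Atoms, including atoms
at zero, are allowed. There are $n$ waiting places besides the server,
and $p_n$ is the long-run fraction of lost customers. For the classes
NBU and NWU, and the orders $\le_{st}$ and $\le_{cx}$, see \cite{St}.

Consider a busy period of the $GI/GI/1$ queue with infinite waiting
room, in which the first service time has the equilibrium density
$\mu[1-B(x)]$. Let $f(j)$ be the number of arrivals in this busy period
that find $j$ customers, and put
\begin{equation}\label{1.1}
\pi_j=\Prob[f(j)>0],\qquad G(x)=\frac{\rho x}{1+\rho x}.
\end{equation}
Thus $\pi_0=1$. For the $M/M/1$ queue, $\pi_j$ is the probability that
a Galton-Watson process with geometric offspring of mean $\rho$
survives to generation $j$, and $\pi_{j+1}=G(\pi_j)$. Our main result
is that for all $A$, $B$ and $n$,
\begin{equation}\label{1.2}
G(\pi_{n+1})\le p_n\le\pi_n .
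\end{equation}
Apart from the shift by one place, the two sides differ by the factor
$\pi_n+1/\rho$. This is close to one when the load is close to one and
losses are rare.

The first application is to the principle that less variability causes
fewer losses. This principle holds for the $M/GI/1/n$ and $GI/M/1/n$
queues (Miyazawa \cite{M2}, Miyazawa and Shanthikumar \cite{MS}; see
\cite{SI} for workload models), but it fails for general loss systems
(Wolff \cite{W1}). We determine how badly it can fail. If
$A\le_{cx}A'$ and $B\le_{cx}B'$, and $p_n'$ refers to $(A',B')$, then
\begin{equation}\label{1.3}
p_{n+1}\le\frac{p_n'}{\rho(1-p_n')}.
\end{equation}
The denominator is the server utilization of the more variable queue.
At every load, and throughout the range where they are informative,
both inequalities \eqref{1.2} and inequality \eqref{1.3} become
equalities in the limit along suitable sequences of queues with
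$n\to\infty$. If $A$ or $B'$ is NBU, then simply $p_{n+1}\le p_n'$.

The second application is to buffer design. Let $\rho<1$, and let $q_n$
be the stationary probability that an arrival at the $GI/GI/1$ queue
finds at least $n$ customers. The quantity
\begin{equation}\label{1.4}
\widetilde p_n=\frac{(1-\rho)q_{n+1}}{1-\rho q_{n+1}}
\end{equation}
equals $p_n$ for Poisson arrivals, and is a standard approximation
otherwise. Miyazawa and Tijms \cite{MT} found numerically that it and a
companion formula often enclose $p_n$, but their conjecture on such
bounds was disproved by Zhao \cite{Z}. We prove that for NBU
interarrival times, arbitrary service times and $n\ge1$,
\[
\widetilde p_{n+1}\le p_n\le\widetilde p_{n-1}.
\]
For arbitrary $A$ and $B$ with $\rho<1$, we bound $p_n$ from both sides
in terms of the stationary sojourn time of the $GI/GI/1$ queue.

To prove \eqref{1.2} we place the loss system between two auxiliary
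systems. In the first one the server does not stop when the queue is
empty. In the second one the arrival process stops when the queue is
full. The couplings are of a familiar kind (cf.\ Sonderman \cite{So}),
and the first system is handled by the classical duality between
reflecting and absorbing barriers (see Siegmund \cite{Si}). The key
step is Lemma \ref{lem-2.3}, which we have not found in the literature.
It shows that the \emph{time} lost in the second system is given
exactly by the same probability $\pi_n$ as the fraction of
\emph{customers} lost in the first.

Section \ref{sec:2} proves \eqref{1.2}, and Section \ref{sec:3}
strengthens it under ageing assumptions. Section \ref{sec:4} contains
\eqref{1.3} and the examples of equality. Section \ref{sec:5} treats
the case $\rho<1$.

\section{Two-sided inequalities for $GI/GI/1/n$ queues}\label{sec:2}

\subsection{The loss probability}
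Let $0=t_1\le t_2\le\ldots$ be the arrival epochs, and let
$\tau_i=t_i-t_{i-1}$ for $i\ge2$. Let $\chi_k$ be the service time of
the $k$th admitted customer, $T_k=\chi_1+\dots+\chi_k$ and $T_0=0$.
Service is in order of arrival, and a place vacated at the instant of
an arrival is available to that arrival. Denote this system by
$\mathcal Q_n$. If the $k$th admitted customer is arrival number $r_k$
and departs at time $D_k$, then
\begin{equation}\label{2.1}
\begin{aligned}
r_k&=\min\{r>r_{k-1}:\ t_r\ge D_{k-n-1}\},\\
D_k&=\max\{D_{k-1},t_{r_k}\}+\chi_k,
\end{aligned}
\end{equation}
where $r_0=0$ and $D_k=0$ for $k\le0$. By induction, $r_k$ and $D_k$
are nondecreasing functions of the service times. Hence so is the
number of losses among the first $N$ arrivals.

There is a constant $p_n<1$ such that, with probability 1,
\begin{equation}\label{2.2}
\frac{k}{r_k}\to1-p_n,\qquad
\frac{t_{r_k}}{k}\to\frac1{\lambda(1-p_n)}.
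\end{equation}
Indeed, arrivals at an empty system are regeneration points. Let
$\nu_n$ be the number of customers served in a busy period. If
$\E[L_n+\nu_n]<\infty$, the renewal reward theorem gives \eqref{2.2}
with $p_n=\E[L_n]/\E[L_n+\nu_n]$. Otherwise only $o(N)$ of the first
$N$ arrivals find the system empty. The idle time before $t_N$ is then
at most a sum of $o(N)$ of the variables $\tau_2,\dots,\tau_N$, and so
is $o(N)$. This gives $T_{k-n-1}\le t_{r_k}\le T_k+o(r_k)$, and
\eqref{2.2} holds with $p_n=1-1/\rho$.

\begin{thm}\label{th-2.1}
For all distributions $A$ and $B$ with positive finite means, and all
$n\ge0$,
\[
\frac{\rho\pi_{n+1}}{1+\rho\pi_{n+1}}\le p_n\le\pi_n .
\]
\end{thm}

The proof uses the following description of $\pi_n$. The \emph{walk
generated by} two sequences $(u_1,u_2,\dots)$ and $(v_1,v_2,\dots)$
starts from 1. It makes a step $+1$ at each of the times
$u_1,u_1+u_2,\dots$, and a step $-1$ at each of the times
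$v_1,v_1+v_2,\dots$. Let all the terms be independent, with $u_i$
distributed according to $A$, $v_1$ having density $\mu[1-B(x)]$, and
$v_2,v_3,\dots$ distributed according to $B$. Then opposite steps
coincide with probability 0, and
\begin{equation}\label{2.3}
\pi_n=\Prob[\text{the walk reaches $n+1$ before it reaches $0$}].
\end{equation}

\subsection{A system with autonomous service}
Let $n\ge1$. The system $\mathcal A_n$ has room for $n$ customers, is
initially empty, and has the arrival epochs $t_i$. An arrival that
finds $n$ customers is lost. Independently of the arrivals there is a
stationary renewal process on the real line with interval distribution
$B$, called the \emph{clock}. Each point of the clock removes the
oldest customer present, if there is one (cf.\ \cite{Bo}). Simultaneous
events of the same kind are processed in the order of their indices.
With probability 1 no point of the clock is an arrival epoch.

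\begin{lem}\label{lem-2.2}
The probability that arrival $N$ is lost in $\mathcal A_n$ increases to
$\pi_n$ as $N\to\infty$.
\end{lem}

\textit{Proof}. Read the events preceding arrival $N$ in reverse order.
Let $Z$ start from 1, increase by one at each arrival, and decrease by
one at each point of the clock. Let $Y$ be the number of customers just
before the earliest event read so far; initially $Y$ is the number
found by arrival $N$. At the start, arrival $N$ is lost if and only if
\begin{equation}\label{2.4}
Y\ge n+1-Z.
\end{equation}
For $1\le m\le n$ we have
\[
\min\{y+1,n\}\ge m\iff y\ge m-1,\qquad (y-1)^+\ge m\iff y\ge m+1.
\]
So the criterion \eqref{2.4} remains valid up to and including the step
at which $Z$ leaves $\{1,\dots,n\}$. It is satisfied if $Z=n+1$ and
violated if $Z=0$. It is also violated if arrival 1 has been read and
$Z$ has not left this set, because then $Y=0$.

Therefore arrival $N$ is lost exactly when $Z$ reaches $n+1$ before 0
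and does so within its first $N-1$ upward steps. The clock, seen
backwards from the independent instant $t_N$, is a stationary renewal
process. The assertion now follows from \eqref{2.3}.\done

\subsection{A system with stopped arrivals}
Let $n\ge1$. The system $\mathcal H_n$ has an ordinary server and room
for $n$ customers, including the one in service. A customer who finds
it full is held outside until the next departure, and the next
interarrival time begins only when that customer enters (cf.\
\cite{BS}). The entrance and departure times are given by $a_1=0$,
$d_k=0$ for $k\le0$, and
\begin{equation}\label{2.5}
\begin{aligned}
a_k&=\max\{a_{k-1}+\tau_k,\ d_{k-n}\}&&(k\ge2),\\
d_k&=\max\{d_{k-1},a_k\}+\chi_k&&(k\ge1).
\end{aligned}
\end{equation}
By induction, they are nondecreasing convex functions of the
interarrival and service times. Customer $k$ is held for the time
$h_k=(d_{k-n}-a_{k-1}-\tau_k)^+$, where $h_1=0$. The service of this
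customer begins at $s_k=\max\{d_{k-1},a_k\}$, after the idle time
$I_k=(a_k-d_{k-1})^+$. Put
\[
H_i=\sum_{k=1}^ih_k=a_i-t_i,\qquad
J_j=\sum_{k=1}^jI_k=s_j-T_{j-1}=d_j-T_j .
\]

\begin{lem}\label{lem-2.3}
In $\mathcal H_n$, $\E[h_k]$ increases to $\pi_n/\mu$ as $k\to\infty$.
The variables $a_k/k$ are uniformly integrable, and
\begin{equation}\label{2.6}
\lim_{k\to\infty}\frac{\E[a_k]}k=\frac1\lambda+\frac{\pi_n}\mu
=\frac1{\lambda[1-G(\pi_n)]}.
\end{equation}
\end{lem}

\textit{Proof}. We first argue on a fixed sample path. Call a pair of
integers $(i,j)$ a \emph{cell} if $j\ge1$ and $0\le i-j\le n-1$. For a
cell put
\[
x(i,j)=J_j-H_i=(t_i-T_{j-1})+(s_j-a_i).
\]
Then
\begin{align}
x(i,j)&\ge t_i-T_{j-1}&&\text{if $i=j$ or $h_i>0$},\label{2.7}\\
x(i,j)&\le t_i-T_{j-1}&&\text{if $i-j=n-1$, or $j=1$, or $I_j>0$}.
\label{2.8}
\end{align}
For \eqref{2.7}, note that $s_j\ge a_j$, and that $h_i>0$ implies
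$a_i=d_{i-n}\le d_{j-1}\le s_j$. In each case of \eqref{2.8} we have
$d_{j-1}\le a_i$. Together with $a_j\le a_i$ this gives $s_j\le a_i$.

Fix a real number $c$. From a cell $(i,j)$, move to $(i-1,j)$ if
$t_i-T_{j-1}>c$, and to $(i,j-1)$ otherwise. Call these moves
\emph{upward} and \emph{downward} respectively. Continue until the path
leaves the set of cells, which takes finitely many moves.

The statement ``$x>c$'' has the same truth value at all cells of the
path. Indeed, an upward move between cells does not change $x$ unless
$h_i>0$, and in that case \eqref{2.7} gives $x(i-1,j)>x(i,j)>c$. A
downward move between cells does not change $x$ unless $I_j>0$, and in
that case \eqref{2.8} gives $x(i,j-1)<x(i,j)\le c$.

If the last move is upward, it is made from a cell with $i=j$, where
$x>c$ by \eqref{2.7}. If it is downward, it is made from a cell with
$i-j=n-1$ or $j=1$, where $x\le c$ by \eqref{2.8}. Consequently,
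\begin{equation}\label{2.9}
\text{$x>c$ at the initial cell}\iff\text{the last move is upward}.
\end{equation}

Now let $k=l+n$ with $l\ge1$, and start from the cell $(k-1,l)$. We
have $h_k=[x(k-1,l)+T_l-t_k]^+$, and $h_k\le\chi_l$ by \eqref{2.8}. For
$0<z<\chi_l$ take $c=t_k-T_{l-1}-z$, so that
\[
h_k>\chi_l-z\iff x(k-1,l)>c .
\]
With this $c$, the move from $(i,j)$ is upward exactly when
\[
\tau_k+\tau_{k-1}+\dots+\tau_{i+1}<z+(\chi_{l-1}+\dots+\chi_j),
\]
where the sum in parentheses is empty for $j=l$. Hence, along the path,
$n-(i-j)$ follows the walk generated by $(\tau_k,\tau_{k-1},\dots)$ and
$(z,\chi_{l-1},\chi_{l-2},\dots)$. By \eqref{2.9}, the event
$h_k>\chi_l-z$ occurs exactly when this walk reaches $n+1$ before it
reaches 0 and before its $l$th downward step.

For fixed $z$, the last event does not involve $\chi_l$. Denoting its
probability by $\phi_l(z)$, we obtain
\[
\E[h_k]=\E\int_0^{\chi_l}\mathrm 1_{[h_k>\chi_l-z]}\dd z
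=\int_0^\infty[1-B(z)]\,\phi_l(z)\dd z .
\]
By \eqref{2.3} and monotone convergence, this increases to $\pi_n/\mu$.
Finally, $h_k=0$ for $k\le n$, and $a_k=t_k+H_k\le t_k+T_k$. This gives
\eqref{2.6} and the uniform integrability.\done

\subsection{Proof of Theorem \ref{th-2.1}}
\textit{Lower bound}. In $\mathcal Q_n$ put
$\tau_k^*=\tau_{r_{k-1}+1}$ for $k\ge2$. Given all the service times,
the indices $r_k$ are strictly increasing stopping times for the
sequence $\{\tau_i\}$. So the $\tau_k^*$ are independent, have
distribution $A$, and are independent of the service times. By
\eqref{2.1},
\begin{equation}\label{2.10}
t_{r_k}\ge\max\{t_{r_{k-1}}+\tau_k^*,\ D_{k-n-1}\}.
\end{equation}
Construct $\mathcal H_{n+1}$ from $\{\tau_k^*\}$ and $\{\chi_k\}$.
Induction gives $a_k\le t_{r_k}$ and $d_k\le D_k$. From \eqref{2.2},
\eqref{2.6} and the uniform integrability of $a_k/k$ we conclude that
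$G(\pi_{n+1})\le p_n$.

\smallskip
\textit{Upper bound}. We may assume $n\ge1$. In $\mathcal A_n$, let the
$k$th admitted customer be arrival number $r_k^*$ and be removed at
time $e_k$. With $r_0^*=0$ and $e_k=0$ for $k\le0$, we have
\begin{equation}\label{2.11}
r_k^*=\min\{r>r_{k-1}^*:\ t_r\ge e_{k-n}\}.
\end{equation}
Let $\chi_k^*$ be the clock interval following the point that removes
this customer. Given the arrivals, the indices of these points are
strictly increasing stopping times for the clock. So the $\chi_k^*$ are
independent, have distribution $B$, and are independent of the
arrivals. Moreover, $e_k+\chi_k^*\le e_{k+1}$.

Construct $\mathcal Q_n$ from the same arrivals and the service times
$\chi_k^*$. We claim that $r_k\le r_k^*$ and $D_k\le e_{k+1}$. Suppose
that this holds for all smaller indices. Then $D_{k-n-1}\le e_{k-n}$,
so $r_k\le r_k^*$ by \eqref{2.1} and \eqref{2.11}. Hence
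$\max\{D_{k-1},t_{r_k}\}\le e_k$, and
$D_k\le e_k+\chi_k^*\le e_{k+1}$, which proves the claim.

Thus $\mathcal Q_n$ loses no more of the first $N$ arrivals than
$\mathcal A_n$ does. Take expectations, divide by $N$, and apply
\eqref{2.2} and Lemma \ref{lem-2.2} to get $p_n\le\pi_n$.\done

\section{Stronger inequalities for NBU and NWU distributions}
\label{sec:3}
An ageing assumption on just one of the two distributions supplies a
further inequality.

\begin{thm}\label{th-3.1}
{\rm(i)} If $A$ is NBU (NWU) and $B$ is arbitrary, then for $n\ge1$
\[
p_n\le G(\pi_n)\qquad\Big(p_n\ge G(\pi_n)\Big).
\]
{\rm(ii)} If $B$ is NBU (NWU) and $A$ is arbitrary, then for $n\ge0$
\[
p_n\ge\pi_{n+1}\qquad\Big(p_n\le\pi_{n+1}\Big).
\]
\end{thm}

\textit{Proof}. We use two standard facts. First, let a renewal process
have intervals $\xi$ with an NBU (NWU) distribution $F$. The distance
from a fixed $x>0$ to the first renewal epoch in $[x,\infty)$ is then
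stochastically not greater (not smaller) than $\xi$. This is because
its law is a mixture of the laws of $\xi-y$ given $\xi\ge y$, $y>0$.
The same comparison holds for the equilibrium distribution of $F$.

Second, let $\{R_k\}$ be adapted to a filtration, and suppose that the
conditional distribution $F_k$ of $R_k$ given the past is
stochastically not greater (not smaller) than $F$. Then, on an extended
space, $R_k\le\xi_k$ ($R_k\ge\xi_k$), where the $\xi_k$ are
independent, have distribution $F$, and are independent of the initial
$\sigma$-field. To see this, take additional independent uniform
variables $\eta_k$, and put
\[
U_k=(1-\eta_k)F_k(R_k-)+\eta_kF_k(R_k),\qquad \xi_k=F^{-1}(U_k).
\]
Each $U_k$ is uniform and independent of the past, and
$R_k=F_k^{-1}(U_k)$.

\smallskip
(i) In $\mathcal Q_n$ put $\bar a_k=\max\{t_{r_k},D_{k-n}\}$ and
$R_{k+1}=t_{r_{k+1}}-\bar a_k\ge0$. Since $D_{k-n}\le D_{k-1}$, the
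pairs $(\bar a_k,D_k)$ satisfy \eqref{2.5} with $R_k$ in place of
$\tau_k$. Condition on all the service times and on the arrivals up to
number $r_k$. If $D_{k-n}\le t_{r_k}$, then $R_{k+1}$ has distribution
$A$. Otherwise it is the distance from $D_{k-n}$ to the first arrival
epoch in $[D_{k-n},\infty)$.

By the two facts and the monotonicity of \eqref{2.5}, we can construct
$\mathcal H_n$ so that
\[
t_{r_k}\le\bar a_k\le a_k\qquad
\Big(t_{r_{k+1}}\ge\bar a_k\ge a_k\Big).
\]
Now apply \eqref{2.2} and \eqref{2.6}, using Fatou's lemma in the first
case and uniform integrability in the second.

\smallskip
(ii) In $\mathcal A_{n+1}$ put
\begin{equation}\label{3.1}
R_k=e_k-\max\{e_{k-1},t_{r_k^*}\}.
\end{equation}
The pairs $(r_k^*,e_k)$ satisfy \eqref{2.1} with $R_k$ in place of
$\chi_k$. Given the arrivals, $R_1$ has the equilibrium distribution of
$B$. For $k\ge2$, condition also on the clock up to the point that
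removes customer $k-1$. If $t_{r_k^*}<e_{k-1}$, then $R_k$ has
distribution $B$. Otherwise it is the distance from $t_{r_k^*}$ to the
next point of the clock.

By the two facts and the monotonicity of \eqref{2.1}, we can construct
$\mathcal Q_n$ so that it loses at least (at most) as many of the first
$N$ arrivals as $\mathcal A_{n+1}$. Lemma \ref{lem-2.2} completes the
proof.\done

In particular, $p_n=G(\pi_n)$ for Poisson arrivals and $n\ge1$, and
$p_n=\pi_{n+1}$ for exponential service times. Combining the two parts
covers distributions of the \emph{same} ageing class, which are outside
the scope of Theorem 2.1 of \cite{A2}.

\begin{cor}\label{cor-3.2}
If $A$ and $B$ are both NBU (both NWU), then for $n\ge0$
\[
p_{n+1}\le\frac{\rho p_n}{1+\rho p_n}\qquad
\left(p_{n+1}\ge\frac{\rho p_n}{1+\rho p_n}\right).
\]
\end{cor}

\textit{Proof}. In the NBU case $p_{n+1}\le G(\pi_{n+1})\le G(p_n)$. In
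the NWU case both inequalities are reversed.\done

\section{Comparison of queues in the convex order}\label{sec:4}

\subsection{Monotonicity}
In this section primes mark the characteristics of a queue with
distributions $A'$ and $B'$. Distributions that are comparable in the
convex order have equal means, so the two queues below have the same
load.

\begin{thm}\label{th-4.1}
Let $A\le_{cx}A'$ and $B\le_{cx}B'$. Then for all $n\ge0$ we have
$\pi_n\le\pi_n'$ and
\begin{equation}\label{4.1}
p_{n+1}\le\frac{p_n'}{\rho(1-p_n')}.
\end{equation}
If in addition $A$ or $B'$ is NBU, then $p_{n+1}\le p_n'$. If $A$ is
NBU and $A'$ is NWU, then $p_n\le p_n'$ for $n\ge1$.
\end{thm}

\textit{Proof}. The entrance time $a_k$ in $\mathcal H_n$ is a convex
function of finitely many independent interarrival and service times.
Replacing them one at a time gives $\E[a_k]\le\E[a_k']$. Hence
$\pi_n\le\pi_n'$ by \eqref{2.6}. Theorem \ref{th-2.1} now yields
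\[
p_{n+1}\le\pi_{n+1}\le\pi_{n+1}'\le G^{-1}(p_n'),
\]
which is \eqref{4.1}. The other three assertions follow, by Theorem
\ref{th-3.1}, from the respective chains
\begin{gather*}
p_{n+1}\le G(\pi_{n+1})\le G(\pi_{n+1}')\le p_n',\qquad
p_{n+1}\le\pi_{n+1}\le\pi_{n+1}'\le p_n',\\
p_n\le G(\pi_n)\le G(\pi_n')\le p_n'.
\end{gather*}
This proves the theorem.\done

For example, whatever the service time distribution, equally spaced
arrivals with $n+1$ waiting places have a loss probability no greater
than that of any renewal input of the same rate with $n$ waiting
places.

\subsection{Sharpness}
The server utilization $\rho(1-p_n)$ is at most one, so that
$(1-1/\rho)^+\le p_n\le\pi_n\le1$. We show that our inequalities are
sharp at every interior point of this range. In the examples, customers
arrive in geometric batches at integer times.

\begin{thm}\label{th-4.2}
Let $\rho>0$ and $(1-1/\rho)^+<\pi<1$. For all large $n$ there are
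distributions $A=A'$ and $B\le_{cx}B'$, depending on $n$ and having
load $\rho$, such that for every fixed $j\ge0$, as $n\to\infty$,
\[
\pi_{n+j}\to\pi,\qquad\pi_{n+j}'\to\pi,\qquad
p_{n+j}\to\pi,\qquad p_{n+j}'\to G(\pi).
\]
Thus each inequality of Theorem \ref{th-2.1} is attained in the limit.
So is \eqref{4.1}, even if $p_{n+1}$ is replaced by $p_{n+j}$.
\end{thm}

\textit{Proof}. Choose $w>0$ such that
\[
\frac1\pi=1+\int_0^w\mathrm e^{(1-\rho)t}\dd t.
\]
This is possible by the assumption on $\pi$. Put $\alpha=w/n$,
$\delta=n^{-2}$ and $\beta=\rho\alpha-\delta$. For large $n$ these
numbers lie in $(0,1)$, and $\alpha\ne\beta$. Let $\tau$, $\chi^0$ and
$\epsilon$ be independent, take the values 0 and 1, and have means
$\alpha$, $\beta$ and $\delta$. Let $A$, $B^0$, $B$ and $B'$ be the
distributions of
\[
\tau,\qquad\chi^0,\qquad\chi^0+\delta,\qquad\chi^0+\epsilon .
\]
Then $B\le_{cx}B'$ by Jensen's inequality, and both give the load
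$\rho$.

We first compute the probabilities $\pi_m^0$ of the pair $(A,B^0)$. The
equilibrium distribution of $B^0$ is uniform on $(0,1)$. Therefore the
walk in \eqref{2.3} repeats an upward step with probability $1-\alpha$,
repeats a downward step with probability $1-\beta$, and starts as if
after an upward step. Put $\zeta=(1-\beta)/(1-\alpha)$. Assign to
position $y$ the value $\zeta^{y-1}$ after an upward step, and the
value $(\beta/\alpha)\zeta^y$ after a downward step. These values form
a martingale, because
\[
(1-\alpha)\zeta^y+\beta\zeta^{y-1}=\zeta^{y-1},\qquad
(1-\beta)\frac\beta\alpha\zeta^{y-1}+\beta\zeta^y
=\frac\beta\alpha\zeta^y .
\]
Optional stopping gives $1=\pi_m^0\zeta^m+(1-\pi_m^0)\beta/\alpha$,
that is,
\[
\frac1{\pi_m^0}=1+\frac\alpha{1-\alpha}\sum_{i=0}^{m-1}\zeta^i .
\]
Since $n(\zeta-1)\to(1-\rho)w$, it follows that $\pi_{n+j}^0\to\pi$.

In \eqref{2.5}, increasing the service times increases $a_k$ by at most
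the sum of the first $k$ increments. So by \eqref{2.6},
\[
\beta\pi_m^0\le(\beta+\delta)\pi_m\le(\beta+\delta)\pi_m'
\le\beta\pi_m^0+\delta .
\]
As $\delta/\beta\to0$, both $\pi_{n+j}$ and $\pi_{n+j}'$ tend to $\pi$.

For the pair $(A,B')$, all departure times are integers and every
nonnegative integer is an arrival epoch. Hence \eqref{2.10} is an
equality, and $p_m'=G(\pi_{m+1}')$ for all $m$. Therefore
$p_{n+j}'\to G(\pi)$.

Finally, consider $\mathcal A_{m+1}$ for the pair $(A,B^0)$. The
positive points of the clock occupy the positions $U,U+1,U+2,\dots$,
where $U$ is uniform on $(0,1)$. The order of events does not depend on
$U$, so we may set $U=\delta$ without changing the losses. Given the
arrivals and the past of the clock, each variable \eqref{3.1} then
either has distribution $B^0$ or equals $\delta$. In both cases it is
stochastically not greater than $\chi^0+\delta$. The proof of Theorem
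\ref{th-3.1}(ii) therefore gives $p_m\ge\pi_{m+1}^0$ for the pair
$(A,B)$. Since also $p_m\le\pi_m$, we get $p_{n+j}\to\pi$.\done

\begin{rem}
The additional waiting place in \eqref{4.1} cannot be omitted, even at
the price of a constant factor. Take $n=0$, unit interarrival times,
and the service times $1+\delta$ and $1+\epsilon$, where $\epsilon$
takes the values $0$ and $1$ and has mean $\delta\in(0,1)$. Then
$p_0=1/2$, while the right side of \eqref{4.1} equals
$\delta/(1+\delta)$.
\end{rem}

\section{Further inequalities for queues with load below one}
\label{sec:5}
Let $\rho<1$. Denote by $W$ and $V$ the stationary waiting and sojourn
times of the $GI/GI/1$ queue. Let $V'$ be a copy of $V$, let $\tau$
have distribution $A$, and let $S_n$ be a sum of $n$ interarrival
times, with $V$, $V'$, $\tau$ and $S_n$ independent. For $n\ge1$ the
probability $q_n$ of Section \ref{sec:1} satisfies
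$q_n=\Prob[V>S_n]\le\Prob[W>0]<1$. Put
\[
m_n=\E\min\{(\tau-V')^+,\ (V-S_n)^+\}.
\]

\begin{thm}\label{th-5.1}
If $\rho<1$, then for all $n\ge1$
\begin{equation}\label{5.1}
\mu m_n\le\pi_n\le\frac{\mu m_n}{1-q_n}
\le\frac{1-\rho}\rho\cdot\frac{q_n}{1-q_n}.
\end{equation}
Consequently,
\begin{equation}\label{5.2}
\frac{\lambda m_{n+1}}{1+\lambda m_{n+1}}\le p_n
\le\frac{\mu m_n}{1-q_n}.
\end{equation}
If in addition $A$ is NBU, then
\begin{equation}\label{5.3}
\pi_n\ge\frac{1-\rho}\rho\cdot\frac{q_{n+1}}{1-q_{n+1}}.
\end{equation}
\end{thm}

Since $q_n\to0$, \eqref{5.1} determines $\pi_n$ with vanishing relative
error, for light and heavy tails alike.

\smallskip
\textit{Proof}. Put $b=\pi_n/\mu$, $\Delta=1/\lambda-1/\mu$ and
\[
\psi(x)=\E\min\{x,(V-S_n)^+\}=\int_0^x\Prob[V-S_n>y]\dd y .
\]
We first show that in $\mathcal H_n$, as $N\to\infty$,
\begin{equation}\label{5.4}
\frac1N\sum_{k=2}^N\E[I_k]\to b+\Delta,\qquad
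\frac1N\sum_{k=2}^N\E[\psi(I_k)]\to b .
\end{equation}
The first limit follows from $J_N=d_N-T_N$ and \eqref{2.6}, because
\begin{equation}\label{5.5}
0\le d_N-a_N\le\chi_{N-n+1}+\dots+\chi_N\qquad(N\ge n).
\end{equation}

For the second limit, let $d_j^{(k)}=d_j$ for $j\le k$ and
$d_j^{(k)}=d_k+T_j-T_k$ for $j>k$. Define
\begin{align*}
Y_k&=\max\Big\{H_k,\ \sup_{i>k}\big(d_{i-n}^{(k)}-t_i\big)\Big\},\\
Z_k&=\sup_{j\ge k}\big[(T_j-T_{k-1})-(t_{j+n}-t_k)\big].
\end{align*}
Both are finite since $\rho<1$. We have
\[
Z_k=\chi_k-(t_{k+n}-t_k)
+\sup_{m\ge0}\sum_{l=1}^m(\chi_{k+l}-\tau_{k+n+l}),
\]
and the last supremum is distributed as $W$. So $Z_k$ is distributed as
$V-S_n$, and it is independent of $I_k$. We claim that for $k\ge2$
\begin{equation}\label{5.6}
Y_k-Y_{k-1}=\min\{I_k,Z_k^+\}.
\end{equation}
If $I_k=0$, then $d^{(k)}=d^{(k-1)}$. Since
$H_k=\max\{H_{k-1},d_{k-n}-t_k\}$, we get $Y_k=Y_{k-1}$. If $I_k>0$,
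then $a_k>d_{k-1}\ge d_{k-n}$, and so $H_k=H_{k-1}$. In both $Y_{k-1}$
and $Y_k$ the terms with $i-n<k$ are at most $d_{k-1}-t_k<H_k$, and can
be omitted. The remaining terms give $Y_k=H_k+Z_k^+$ and
$Y_{k-1}=H_k+(Z_k-I_k)^+$. This proves \eqref{5.6}.

Summing \eqref{5.6}, we obtain
\begin{equation}\label{5.7}
H_N-\sum_{k=2}^N\min\{I_k,Z_k^+\}=Y_1-(Y_N-H_N).
\end{equation}
Moreover,
\[
0\le Y_N-H_N\le d_N-a_N+\sup_{j\ge N}\big[(T_j-T_N)-(t_j-t_N)\big].
\]
The last supremum is distributed as $W$. Together with \eqref{5.5},
this shows that the right side of \eqref{5.7}, divided by $N$, tends to
zero in probability. The left side is at most $T_N+t_N$ in absolute
value, so the convergence also holds in mean. Since $\E[H_N]/N\to b$ by
Lemma \ref{lem-2.3}, \eqref{5.4} is proved.

Next, \eqref{2.5} gives
\begin{align*}
I_k&=\big[\tau_k-(d_{k-1}-a_{k-1})\big]^+,\\
d_k-a_k&\le\big[(d_{k-1}-a_{k-1})-\tau_k\big]^++\chi_k .
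\end{align*}
Comparison with Lindley's recursion shows that $d_k-a_k\le_{st}V$.
Hence $I_k\ge_{st}(\tau-V')^+$. The last variable is the stationary
idle time per customer of the $GI/GI/1$ queue, and has mean $\Delta$.
Both $\psi(x)$ and $q_nx-\psi(x)$ are nondecreasing and vanish at zero.
Therefore \eqref{5.4} yields
\[
b\ge m_n,\qquad q_n(b+\Delta)-b\ge q_n\Delta-m_n\ge0 .
\]
As $\mu\Delta=(1-\rho)/\rho$, these are the inequalities \eqref{5.1}.
Theorem \ref{th-2.1} then gives \eqref{5.2}.

Finally, let $A$ be NBU. Since $\tau_k$ is independent of
$d_{k-1}-a_{k-1}$, the conditional law of $I_k-t$ given $I_k>t$ is
stochastically not greater than $A$, for each $t\ge0$. Taking $V-S_n$
independent of $I_k$, we get
\begin{align*}
\E[\psi(I_k)]&=\int_0^\infty\Prob[I_k>t,\ V-S_n>I_k-t]\dd t\\
&\ge\E[I_k]\,\Prob[V-S_n>\tau]=q_{n+1}\E[I_k].
\end{align*}
By \eqref{5.4}, $b\ge q_{n+1}(b+\Delta)$, which is \eqref{5.3}.\done

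\begin{cor}\label{cor-5.2}
Let $\rho<1$, let $A$ be NBU, and let $B$ be arbitrary. Then the
approximation \eqref{1.4} satisfies
\[
\widetilde p_{n+1}\le p_n,\qquad p_{n+1}\le\widetilde p_n
\qquad(n\ge0).
\]
In particular, for every $\varepsilon>0$, the least $n$ with
$p_n\le\varepsilon$ and the least $n$ with
$\widetilde p_n\le\varepsilon$ differ by at most one.
\end{cor}

\textit{Proof}. Applying $G$ to \eqref{5.1} and \eqref{5.3} gives
$\widetilde p_{n+1}\le G(\pi_{n+1})\le\widetilde p_n$. Theorems
\ref{th-2.1} and \ref{th-3.1} give
$p_{n+1}\le G(\pi_{n+1})\le p_n$.\done

\end{document}
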